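\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\eps}{\varepsilon}

\title{\bf On Empirical Risk Minimization at the Cost of One Gradient Estimate using Smoothness in the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider empirical risk minimization (ERM) for losses that are smooth and strongly convex in a $p$-dimensional parameter, with condition number $\sigma$, and whose gradients are $\eta$-H\"older in $d$-dimensional data. Accelerated local polynomial interpolation reaches accuracy $\eps$ with $\tilde O(\sqrt{\sigma}\,(p/\eps)^{d/(2\eta)})$ oracle calls. We give a randomized method that needs
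\[
O\big((p/\eps)^{d/(2\eta+d)}\big)+\tilde O\big(\min\{\sigma,\;p\,(p/\eps)^{d/(2\eta+2d)}\}\big)
\]
calls. The leading term has a smaller exponent and contains neither $\sigma$ nor a logarithm. It can be made optimal including its constant: for every data set, the minimax cost of ERM equals the minimax cost of estimating one gradient of the empirical risk, up to an additive $o((p/\eps)^{d/(2\eta+d)})$ as $\eps\to0$. For fixed $p$, this holds even if $\sigma$ is exponential in a small power of $1/\eps$. We also prove that, for $\eta>d/2$, the two costs differ polynomially when $p$ and $\sigma$ are both large. That lower bound has the same exponent of $\eps$ as our second term.
\end{abstract}

\section{Introduction}

Many estimation problems in learning and control are solved by Empirical Risk Minimization (ERM). Given data $\mathcal D=\{x^{(i)}\in[0,1]^d: i\in[n]\}$ and a loss $f$, the problem is
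\begin{equation}\label{eq:erm}
F^\star=\min_{\theta\in\R^p}\Big[F(\theta)\triangleq\frac1n\sum_{i=1}^n f(x^{(i)};\theta)\Big].
\end{equation}
\emph{We count the evaluations of $\nabla_\theta f$ needed to find $\hat\theta$ with $\E F(\hat\theta)-F^\star\le\eps$.}

An exact gradient of $F$ costs $n$ evaluations. Jadbabaie, Makur and Shah~\cite{JMS} observed that, if $\nabla_\theta f$ is $\eta$-H\"older in the data, it can be interpolated from a grid of $O((p/\eps)^{d/(2\eta)})$ points. Their method, LPI-GD, queries this grid $\tilde O(\sigma)$ times. Trimbach, Nguyen and Uribe~\cite[Theorem~3]{TNU} reduced the number of iterations to $\tilde O(\sqrt\sigma)$, and regarded the grid size as unimprovable. Lee, Lu and Makur~\cite{LLM} later allowed larger $d$, with the same exponent $d/(2\eta)$. Polynomial approximation in the data has also been used to build control variates~\cite{NRS}.

The bounds in \cite{JMS,TNU,LLM} multiply an iteration count by the price of an accurate gradient. Classical randomized quadrature~\cite{Bak} lowers that price to order $N\asymp(p/\eps)^{d/(2\eta+d)}$, but paying it at every step of an accelerated or cutting-plane method still costs a factor $\sqrt\sigma$ or $p$. \emph{We show that the full price has to be paid only once.} Table~\ref{tab} compares the bounds.

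\begin{table}[t]
\centering
\caption{\textbf{Oracle complexity under smoothness in the data.} Here $d,\eta,\mu,L_2$ are constants. The first two methods are deterministic. The last two rows concern the expected error of randomized methods.}
\label{tab}
\begin{tabular}{ll}
\toprule
\textbf{Algorithm}&\textbf{Oracle complexity}\\
\midrule
LPI-GD \cite{JMS}&$\tilde O(\sigma\,(p/\eps)^{d/(2\eta)})$\\
Accelerated LPI-GD \cite{TNU}&$\tilde O(\sqrt\sigma\,(p/\eps)^{d/(2\eta)})$\\
Theorem~\ref{thm:main}&$O((p/\eps)^{d/(2\eta+d)})+\tilde O(\min\{\sigma,\,p\,(p/\eps)^{d/(2\eta+2d)}\})$\\
Any method (Proposition~\ref{prop:low})&$\Omega((p/\eps)^{d/(2\eta+d)})$\\
\bottomrule
\end{tabular}
\end{table}

Let $\Opt(\eps)$ be the minimax oracle complexity of \eqref{eq:erm} on $\mathcal D$. Let $\Int(v)$ be that of estimating one gradient with mean squared error $v$, and put $\nu=d/(2\eta+2d)$. We prove three results.
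\begin{itemize}
\item For every data set and every fixed $\gamma\in(0,1/6]$,
\[
\Opt(\eps)\le\Int(2\mu\eps)+O\big(\gamma^{d/(2\eta+d)}N\big)+\tilde O\big(\min\{\sigma,\,pN^{1-\nu}\}\big).
\]
\item Conversely, $\Opt(\eps)\ge\Int(2\mu\eps)-O(1)$. On well-spread data, $\Opt(\eps)/\Int(2\mu\eps)\to1$ once $N$ exceeds $\min\{\sigma,p^{2+2\eta/d}\}$ by more than logarithmic factors.
\item For large $\sigma$ and small $\eps$, $\Opt(\eps)=\tilde\Omega((\sqrt p\,N)^{1-\nu})$ on such data. Hence a threshold polynomial in $p$, of degree linear in $\eta/d$, is necessary.
\end{itemize}

The main step is a cutting-plane method whose cuts are computed from batches of size about $N^{1-\nu}$, far too small to estimate a gradient accurately. It draws on several earlier ideas. Gradients anchored at a reference point come from SVRG~\cite{JZ}. Frostig et al.~\cite{FGKS} combined them with growing batches to approach the sharp statistical constant, at a cost polynomial in the condition number. Carmon, Livni and Yehudayoff~\cite{CLY} applied Bernstein's inequality to Bregman divergences to bound the sample complexity of ERM. Marsden et al.~\cite{MOSZ} noted that a noisy cut has to be accurate only in the direction of the minimizer. Accuracy certificates are due to Nemirovski, Onn and Rothblum~\cite{NOR}; see~\cite{GGD} for inexact oracles. Paing and Jacot~\cite{PJ} study when optimization is free in a model that puts a price on gradient accuracy.

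Section~\ref{sec:pre} fixes the model and constructs the quadrature. Sections~\ref{sec:cut} and~\ref{sec:svrg} give two ways of turning a gradient estimate into a better point, and Section~\ref{sec:main} derives the main theorem from them. Section~\ref{sec:low} contains the lower bounds. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the scope of the results and what remains open.

\noindent\textbf{Notation:} Norms without a subscript are Euclidean, and $[n]=\{1,\dots,n\}$. For a function $g$ of the data, $\bar g=\frac1n\sum_i g(x^{(i)})$. The Bregman divergence of $h$ is $D_h(\theta,\theta')=h(\theta)-h(\theta')-\ip{\nabla h(\theta')}{\theta-\theta'}$. The constants $c,C>0$ depend only on $d$ and $\eta$, and may change between lines.

\section{Preliminaries}\label{sec:pre}

\subsection{Assumptions}

Let $\eta,L_2>0$ and $l=\lceil\eta\rceil-1$. The class $\mathcal H$ consists of the $l$ times continuously differentiable $\phi:[0,1]^d\to\R$ such that
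\[
|\nabla^s\phi(x)-\nabla^s\phi(y)|\le L_2\|x-y\|_1^{\eta-l}\qquad\text{for all $x,y$ and all multi-indices with $|s|=l$.}
\]
We keep the three assumptions of \cite{JMS,TNU}.
\begin{enumerate}
\item \textbf{Smoothness in the parameter.} Each $\nabla_\theta f(x;\cdot)$ is $L_1$-Lipschitz.
\item \textbf{Smoothness in the data.} Each $\nabla_\theta f(\cdot;\theta)$ lies in $\mathcal H^p$, meaning that its coordinates lie in $\mathcal H$.
\item \textbf{Strong convexity.} Each $f(x;\cdot)$ is $\mu$-strongly convex.
\end{enumerate}
Set $\sigma=L_1/\mu\ge1$. A loss is \emph{admissible} if it satisfies these assumptions and the minimizer $\ts$ of $F$ lies in $\mathcal B=\{\theta:\|\theta\|\le R\}$. The radius $R$ will enter the upper bound only through logarithms.

\subsection{Oracle Complexities}

Algorithms may be adaptive and randomized. They know $\mathcal D$ and all the constants above.
\begin{itemize}
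\item $\Opt(\eps)$ is the least $T$ for which some algorithm, on every admissible $f$, evaluates $\nabla_\theta f$ at no more than $T$ points of $[0,1]^d\times\R^p$ and achieves $\E F(\hat\theta)-F^\star\le\eps$.
\item $\Int(v)$ is the least $T$ for which some algorithm, on every $g\in\mathcal H^p$, evaluates $g$ at no more than $T$ points and achieves $\E\|\hat g-\bar g\|^2\le v$.
\end{itemize}
Both numbers depend on $\mathcal D$. We write
\[
A=\frac{pL_2^2}{\mu\eps},\qquad N=A^{\frac{d}{2\eta+d}},\qquad \nu=\frac d{2\eta+2d},\qquad \Lambda=\log\frac{epL_1R^2}{\eps},
\]
and assume throughout that $A\ge1$ and $\eps\le L_1R^2$. Note that $A^\nu=N^{1-\nu}$ and $\nu<1/2$.

\subsection{Randomized Polynomial Quadrature}

In place of local polynomial regression we use an unbiased rule that is exact on local polynomials, in the spirit of stochastic quadrature~\cite{Haber} and balanced sampling~\cite{DT}. Its weights must be nonnegative. The \emph{$m$-cells} are the $m^d$ cubes of side $1/m$ that partition $[0,1]^d$, with boundaries assigned by a fixed rule. Let
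\[
r=\binom{d+l}{d},\qquad c_0=\max\Big\{1,\frac{(d/2)^\eta}{l!}\Big\},\qquad b_m=4c_0L_2\,m^{-\eta-d}.
\]

\begin{lemma}\label{lem:quad}
For every integer $m\ge1$ there are random weights $w_i\ge0$, with $\sum_iw_i=1$, $\E w_i=1/n$ and at most $2rm^d$ nonzero entries, such that $Q_m\phi=\sum_iw_i\phi(x^{(i)})$ has the following properties.
\begin{enumerate}
\item[(a)] If $g\in\mathcal H^p$, then $\E\|Q_mg-\bar g\|^2\le2pm^db_m^2$. Moreover, $Q_1$ uses at most $r$ points, and $\|Q_1g-\bar g\|\le\sqrt p\,b_1$ always.
\item[(b)] Let $f$ be admissible and $h(\theta)=Q_mf(\cdot;\theta)$. Fix $\theta,\theta'\in\R^p$, $\alpha\in(0,1]$ and $t>0$. With probability at least $1-2e^{-t}$,
\[
|D_h(\theta,\theta')-D_F(\theta,\theta')|\le\alpha D_F(\theta,\theta')+\frac{36\,p\,b_m^2\,t^2}{\alpha^3\mu}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $n\le m^d$, take $w_i=1/n$. Otherwise, split the samples of each $m$-cell into as few groups as possible of size at most $\lceil n/m^d\rceil\le2n/m^d$. There are at most $2m^d$ groups, and only one if $m=1$. For a group $I$, consider the polytope
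\[
\Big\{w\in\R_+^I:\ \sum_{i\in I}(w_i-1/n)\,q(x^{(i)})=0\ \text{ for all polynomials $q$ of degree at most $l$}\Big\}.
\]
It is bounded and is cut out of the orthant by $r$ equations, so its vertices have at most $r$ nonzero entries. It contains $(1/n)_{i\in I}$, which is therefore the mean of a random vertex. Draw such a vertex independently for each group.

The errors $e_I(\phi)=\sum_{i\in I}(w_i-1/n)\phi(x^{(i)})$ are independent and centered, and their sum is $Q_m\phi-\bar\phi$. On an $m$-cell, any $\phi\in\mathcal H$ differs from its degree-$l$ Taylor polynomial at the center by at most $(L_2/l!)(d/(2m))^\eta$. Since $e_I$ vanishes on that polynomial and $\sum_{i\in I}|w_i-1/n|\le4m^{-d}$, we have $|e_I(\phi)|\le b_m$. Thus $\|e_I(g)\|\le\sqrt p\,b_m$ on $\mathcal H^p$, which gives (a).

For (b), let
\[
\phi(x)=D_{f(x;\cdot)}(\theta,\theta')=\int_0^1\ip{\nabla_\theta f(x;\theta'+s(\theta-\theta'))-\nabla_\theta f(x;\theta')}{\theta-\theta'}\,ds .
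\]
Then $Q_m\phi=D_h(\theta,\theta')$ and $\bar\phi=D_F(\theta,\theta')$. By linearity, $|e_I(\phi)|\le b\triangleq2\sqrt p\,b_m\|\theta-\theta'\|$. Because $\phi\ge0$ and $w\ge0$,
\[
\sum_I\E\,e_I(\phi)^2\le b\sum_I\E|e_I(\phi)|\le2b\bar\phi .
\]
Bernstein's inequality now shows that, with probability at least $1-2e^{-t}$,
\[
|Q_m\phi-\bar\phi|\le2\sqrt{b\bar\phi t}+bt\le\frac\alpha2\bar\phi+\frac{3bt}\alpha
\le\frac\alpha2\bar\phi+\frac{\alpha\mu}4\|\theta-\theta'\|^2+\frac{36pb_m^2t^2}{\alpha^3\mu}.
\]
Strong convexity gives $\bar\phi\ge\frac\mu2\|\theta-\theta'\|^2$, and (b) follows.
\end{proof}

By part (a), an unbiased estimate of $\bar g$ with mean squared error at most $v$ costs at most
\begin{equation}\label{eq:cost}
C\big(1+(pL_2^2/v)^{d/(2\eta+d)}\big)
\end{equation}
evaluations. In particular, $\Int(2\mu\eps)\le CN$.

\begin{remark}
The squared error in (a) is of order $m^{-2\eta-d}$, whereas the additive error in (b) is of order $m^{-2\eta-2d}$. Curvature is therefore cheaper to learn than slope. Our method measures the slope accurately at one point and uses only curvature elsewhere.
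\end{remark}

\section{Cutting-Plane Correction}\label{sec:cut}

Fix $\gamma\in(0,1/6]$. Suppose we have an anchor $\bar\theta$ and an estimate $\hat g$ of $\nabla F(\bar\theta)$, and write
\[
\xi=\hat g-\nabla F(\bar\theta),\qquad \chi=\|\xi\|^2/(2\mu).
\]
A randomized procedure $(\bar\theta,\hat g)\mapsto\theta^+$ is a \emph{corrector} if, for each admissible loss, there is a function $V$ such that
\begin{gather}
F(\theta)-F^\star\le V(\theta)\le L_1\|\theta-\ts\|^2\quad\text{for all }\theta,\label{eq:V}\\
\E V(\theta^+)\le(1+\gamma)\chi+\gamma^2V(\bar\theta)+\gamma\eps\quad\text{for all inputs.}\label{eq:corr}
\end{gather}
Algorithm~\ref{alg:cut} is a corrector whose anchors and outputs lie in $\mathcal B$. Its parameters are
\[
\alpha=\gamma^2/4,\qquad K=\big\lceil3p\log(24L_1R^2/(\gamma\eps))\big\rceil,
\]
and the least integer $m\ge1$ with
\begin{equation}\label{eq:m}
432\,p\,b_m^2\,(2+\log(6K))^2\le\alpha^3\gamma\mu\eps .
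\end{equation}

\begin{algorithm}[t]
\caption{Cutting-Plane Corrector}\label{alg:cut}
\begin{algorithmic}
\Require $\bar\theta\in\mathcal B$ (anchor); $\hat g$ (gradient estimate).
\State Project $\hat g$ onto the centered ball of radius $2L_1R$, and set $P_1=\mathcal B$.
\For{$k=1,\dots,K$}
\State \textbf{1.} Let $\theta_k$ be the centroid of $P_k$.
\State \textbf{2.} Draw a fresh $Q_m$ and let $h_k(\theta)=Q_mf(\cdot;\theta)$.
\State \textbf{3.} Compute $g_k=\hat g+(1-\alpha)^{-1}\big(\nabla h_k(\theta_k)-\nabla h_k(\bar\theta)\big)$.
\State \textbf{4.} Set $P_{k+1}=\{z\in P_k:\ip{g_k}{\theta_k-z}\ge0\}$.
\EndFor
\State Find a probability vector $\lambda$ minimizing $\max_{z\in\mathcal B}\sum_k\lambda_k\ip{g_k}{\theta_k-z}$.
\State \Return $\theta^+=\theta_k$ with probability $\lambda_k$.
\end{algorithmic}
\end{algorithm}

The vector $\lambda$ is an accuracy certificate in the sense of \cite{NOR}. The following bound on it holds even if some cuts remove $\ts$.

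\begin{lemma}\label{lem:cert}
In every run of Algorithm~\ref{alg:cut}, $\sum_k\lambda_k\ip{g_k}{\theta_k-\ts}\le\gamma\eps/2$.
\end{lemma}

\begin{proof}
By the minimax theorem, the sum is at most $\omega=\max_{z\in\mathcal B}\min_k\ip{g_k}{\theta_k-z}$. We may assume $\omega>0$, so that no $g_k$ is zero. Let $z$ attain the maximum. Each $h_k$ is a convex combination of $L_1$-smooth functions, so $\|g_k\|\le6L_1R$. Hence $s=\omega/(12L_1R^2)\le1$, and $z+s(\mathcal B-z)\subseteq P_{K+1}$.

By Gr\"unbaum's theorem~\cite{Gru}, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Therefore $s^p\le(1-1/e)^K\le e^{-K/3}$, and the choice of $K$ gives $\omega\le\gamma\eps/2$.
\end{proof}

\begin{proposition}\label{prop:cut}
Algorithm~\ref{alg:cut} is a corrector and makes at most $C\gamma^{-6}pN^{1-\nu}\Lambda^2$ oracle calls.
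\end{proposition}

\begin{proof}
Take
\[
V(\theta)=\ip{\nabla F(\theta)}{\theta-\ts}-\tfrac\mu2\|\theta-\ts\|^2 .
\]
The inner product is at most $L_1\|\theta-\ts\|^2$. It equals $D_F(\theta,\ts)+D_F(\ts,\theta)$, and each summand is at least $\frac\mu2\|\theta-\ts\|^2$. This proves \eqref{eq:V}, and also
\begin{equation}\label{eq:DV}
D_F(\ts,\theta)\le V(\theta).
\end{equation}
Since $\|\nabla F(\bar\theta)\|\le2L_1R$, the projection does not increase $\chi$. We may thus let $\hat g$ denote the projected vector.

For any differentiable $h$, the three-point identity reads
\begin{equation}\label{eq:three}
\ip{\nabla h(\theta_k)-\nabla h(\bar\theta)}{\theta_k-\ts}=D_h(\ts,\theta_k)+D_h(\theta_k,\bar\theta)-D_h(\ts,\bar\theta).
\end{equation}
Let $Z$ be the largest value of $(|D_{h_k}-D_F|-\alpha D_F)_+$ over $k\in[K]$ and the three pairs of arguments in \eqref{eq:three}. These pairs are determined before $h_k$ is drawn. Lemma~\ref{lem:quad}(b) and a union bound give $\Pr(Z>\zeta t^2)\le6Ke^{-t}$, where $\zeta=36pb_m^2/(\alpha^3\mu)$. Integrating this tail and using \eqref{eq:m},
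\begin{equation}\label{eq:Z}
\E Z\le\zeta\,(2+\log(6K))^2\le\gamma\eps/12 .
\end{equation}

We have $(1-\alpha)^{-1}\le2$ and $(1+\alpha)/(1-\alpha)\le1+\gamma^2$. So, at each of the three pairs,
\[
D_F-2Z\le(1-\alpha)^{-1}D_{h_k}\le(1+\gamma^2)D_F+2Z .
\]
Apply \eqref{eq:three} to $h_k$, use these bounds, and then apply \eqref{eq:three} to $F$. The result is
\begin{align*}
\ip{g_k}{\theta_k-\ts}
&\ge\ip{\hat g+\nabla F(\theta_k)-\nabla F(\bar\theta)}{\theta_k-\ts}-\gamma^2D_F(\ts,\bar\theta)-6Z\\
&=V(\theta_k)+\tfrac\mu2\|\theta_k-\ts\|^2+\ip{\xi}{\theta_k-\ts}-\gamma^2D_F(\ts,\bar\theta)-6Z\\
&\ge V(\theta_k)-\chi-\gamma^2V(\bar\theta)-6Z ,
\end{align*}
where the last step completes the square and uses \eqref{eq:DV}. This holds for all $k$ in every run, so it may be averaged with the random weights $\lambda_k$. Lemma~\ref{lem:cert} yields
\[
\sum_k\lambda_kV(\theta_k)\le\chi+\gamma^2V(\bar\theta)+6Z+\gamma\eps/2 .
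\]
Taking expectations and using \eqref{eq:Z} proves \eqref{eq:corr}.

The algorithm makes at most $4rm^dK$ calls. With $\Lambda'=\Lambda\log(1/\gamma)$, we have $K\le Cp\Lambda'$ and $2+\log(6K)\le C\Lambda'$. Hence $m^d\le C(A(\Lambda')^2\gamma^{-7})^\nu\le CA^\nu\Lambda'\gamma^{-7/2}$, and the stated count follows.
\end{proof}

The condition number enters this count only through $\Lambda$. The next corrector is cheaper when $p$ is large and $\sigma$ is moderate.

\section{SVRG Correction}\label{sec:svrg}

We use the following result of Johnson and Zhang~\cite[Theorem~1]{JZ}. Let $\tilde F$ be a $\mu$-strongly convex average of convex $L_1$-smooth functions $\tilde f_1,\dots,\tilde f_n$, and let $0<\beta<1/(2L_1)$. From $\theta_0=\bar\theta$, iterate
\begin{equation}\label{eq:svrg}
\theta_{k+1}=\theta_k-\beta\big(\nabla\tilde f_{i_k}(\theta_k)-\nabla\tilde f_{i_k}(\bar\theta)+\nabla\tilde F(\bar\theta)\big)
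\end{equation}
with independent uniform indices $i_k$. Let $\theta^+$ be uniform on $\theta_0,\dots,\theta_{K-1}$. Then $\tilde V=\tilde F-\min\tilde F$ satisfies
\begin{equation}\label{eq:JZ}
\E\tilde V(\theta^+)\le\Big(\frac1{\mu\beta(1-2L_1\beta)K}+\frac{2L_1\beta}{1-2L_1\beta}\Big)\tilde V(\bar\theta).
\end{equation}

\begin{proposition}\label{prop:svrg}
There is a corrector, defined for all anchors in $\R^p$, that makes at most $C\gamma^{-6}\sigma$ oracle calls.
\end{proposition}

\begin{proof}
Let $\tilde f_i(\theta)=f(x^{(i)};\theta)+\ip\xi\theta$. Then $\nabla\tilde F(\bar\theta)=\hat g$, and the unknown $\xi$ cancels from the difference in \eqref{eq:svrg}. Each step therefore costs two calls. Choose $\rho=\gamma^3/6$, $\beta=\rho/(8L_1)$ and $K=\lceil32\sigma/\rho^2\rceil$. The factor in \eqref{eq:JZ} is then at most $\rho$.

Take $V=F-F^\star$, which satisfies \eqref{eq:V}. Every $\theta$ is within $(2\tilde V(\theta)/\mu)^{1/2}$ of the minimizer of $\tilde F$, so
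\begin{align*}
V(\theta)&=\tilde V(\theta)-\tilde V(\ts)+\ip\xi{\ts-\theta}\\
&\le\tilde V(\theta)-\tilde V(\ts)+2\sqrt{\chi\tilde V(\theta)}+2\sqrt{\chi\tilde V(\ts)}
\le\Big(\sqrt{\tilde V(\theta)}+\sqrt\chi\Big)^2 .
\end{align*}
The same bound holds with $V$ and $\tilde V$ exchanged. By Minkowski's inequality,
\[
\sqrt{\E V(\theta^+)}\le\sqrt\chi+\sqrt\rho\,\Big(\sqrt{V(\bar\theta)}+\sqrt\chi\Big).
\]
Squaring with $(x+y)^2\le(1+\gamma/2)x^2+(3/\gamma)y^2$ gives $\E V(\theta^+)\le(1+\gamma/2)\chi+\gamma^2(V(\bar\theta)+\chi)$. This implies \eqref{eq:corr}.
\end{proof}

\section{Reduction to One Gradient Estimate}\label{sec:main}

Algorithm~\ref{alg:main} uses cheap gradient estimates to find an anchor of accuracy $\eps/\gamma$. It then runs an optimal estimator once and applies a final correction. The optimal estimator may be adaptive and biased.

\begin{algorithm}[t]
\caption{ERM from One Accurate Gradient}\label{alg:main}
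\begin{algorithmic}
\Require $\eps$ (accuracy); $\gamma\in(0,1/6]$; a corrector $\mathsf{Cor}$.
\State Set $\theta^{(0)}=0$, $J=\lceil\log_2(L_1R^2/\eps)\rceil$ and $\Delta_j=2^{J-j}\eps/\gamma$.
\For{$j=1,\dots,J$}
\State \textbf{1.} Use Lemma~\ref{lem:quad}(a) to get an estimate $\hat g$ of $\nabla F(\theta^{(j-1)})$ with mean squared error at most $\mu\Delta_j/2$.
\State \textbf{2.} Set $\theta^{(j)}=\mathsf{Cor}(\theta^{(j-1)},\hat g)$.
\EndFor
\State \textbf{3.} Compute an estimate $\hat g_1$ of $\nabla F(\theta^{(J)})$ by an algorithm attaining $\Int(2\mu\eps)$.
\State \textbf{4.} Use Lemma~\ref{lem:quad}(a) to get an independent unbiased estimate $\hat g_2$ with mean squared error at most $\mu\eps/(3\gamma)$.
\State \Return $\hat\theta=\mathsf{Cor}\big(\theta^{(J)},(1-3\gamma)\hat g_1+3\gamma\hat g_2\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every data set and every $\gamma\in(0,1/6]$, Algorithm~\ref{alg:main} achieves $\E F(\hat\theta)-F^\star\le\eps$ on all admissible losses. With the cheaper of the two correctors, it gives
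\begin{equation}\label{eq:main}
\Opt(\eps)\le\Int(2\mu\eps)+C\gamma^{\frac d{2\eta+d}}N+C\gamma^{-6}\min\big\{\sigma\Lambda,\ pN^{1-\nu}\Lambda^3\big\}.
\end{equation}
In particular, $\Opt(\eps)\le CN+C\min\{\sigma\Lambda,\ pN^{1-\nu}\Lambda^3\}$.
\end{theorem}

\begin{proof}
We show by induction that $\E V(\theta^{(j)})\le\Delta_j$. For $j=0$, this follows from \eqref{eq:V}. For $j\ge1$, Step~1 ensures $\E\chi\le\Delta_j/4$. Also $\Delta_{j-1}=2\Delta_j$ and $\gamma\eps\le\gamma^2\Delta_j$. So \eqref{eq:corr} gives
\[
\E V(\theta^{(j)})\le\big(\tfrac{1+\gamma}4+3\gamma^2\big)\Delta_j\le\Delta_j .
\]
Given $\theta^{(J)}$, the errors of $\hat g_1$ and $\hat g_2$ are independent, and the second is centered. Their cross term vanishes, so the input of the last correction satisfies
\[
\E\chi\le(1-3\gamma)^2\eps+9\gamma^2\frac{\eps}{6\gamma}\le(1-3\gamma)\eps ,
\]
where we used $\gamma\le1/6$. By \eqref{eq:V} and \eqref{eq:corr},
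\[
\E F(\hat\theta)-F^\star\le(1+\gamma)(1-3\gamma)\eps+\gamma^2\Delta_J+\gamma\eps\le\eps .
\]

Step~3 costs $\Int(2\mu\eps)$ calls. By \eqref{eq:cost}, Steps~1 and~4 together cost at most
\[
C\sum_{j=0}^J\Big(1+(2^{j-J}\gamma A)^{\frac d{2\eta+d}}\Big)\le C\Lambda+C\gamma^{\frac d{2\eta+d}}N .
\]
The corrector runs $J+1\le C\Lambda$ times. Propositions~\ref{prop:cut} and~\ref{prop:svrg} now give \eqref{eq:main}. For the last claim, take $\gamma=1/6$ and recall that $\Int(2\mu\eps)\le CN$.
\end{proof}

Thus the bound $\tilde O(\sqrt\sigma A^{d/(2\eta)})$ of \cite{TNU} improves to $O(A^{d/(2\eta+d)})$ as soon as $N\ge\min\{\sigma\Lambda,(p\Lambda^3)^{2+2\eta/d}\}$. We next examine how sharp this is.

\section{Lower Bounds}\label{sec:low}

Throughout this section we assume $R\ge4c_0\sqrt p\,L_2/\mu$, so that knowing $R$ does not already solve the problem. This condition does not involve $\eps$ or $L_1$.

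Call $\mathcal D$ \emph{regular} if, for every $m$ with $m^d\le N$, the concentric cube of half the side length in each $m$-cell contains at least a fraction $(4m)^{-d}$ of the samples. A uniform midpoint grid with $n\ge2^dN$ points is regular. By a Chernoff bound, so are $n\ge CN\log(2N)$ independent uniform samples, with high probability.

Fix a smooth $\psi:\R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. Let $\psi_E$ be its rescaling to the $m$-cell $E$. For regular data and $m^d\le N$, we have $\bar\psi_E\ge(4m)^{-d}$. There is $C_1=C_1(d,\eta)\ge1$ such that
\begin{equation}\label{eq:bump}
\max_E|a_E|\le L_2m^{-\eta}/C_1\quad\Longrightarrow\quad\sum_Ea_E\psi_E\in\mathcal H .
\end{equation}
Indeed, each derivative of order $l$ of the sum changes by at most $Cm^l\min\{1,m\|x-y\|_1\}\max_E|a_E|$ between $x$ and $y$.

\subsection{The Leading Term}

Part (b) below is Bakhvalov's classical argument~\cite{Bak}, included for completeness.

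\begin{proposition}\label{prop:low}
(a) For every data set, $\Opt(\eps)\ge\Int(2\mu\eps)-r$. (b) If $\mathcal D$ is regular and $A\ge C$, then $\Int(2\mu\eps)\ge cN$.
\end{proposition}

\begin{proof}
(a) Given $g\in\mathcal H^p$, compute $g_0=Q_1g$ with at most $r$ evaluations. Let
\[
f(x;\theta)=\tfrac\mu2\|\theta\|^2+\ip{g(x)-g_0}\theta .
\]
The minimizer $\ts=(g_0-\bar g)/\mu$ has norm at most $\sqrt p\,b_1/\mu\le R$, so $f$ is admissible. Each oracle call costs one evaluation of $g$. Run an optimal ERM algorithm and return $\hat g=g_0-\mu\hat\theta$. Then $\|\hat g-\bar g\|^2=2\mu(F(\hat\theta)-F^\star)$, whose mean is at most $2\mu\eps$.

(b) Let every coordinate of $g$ equal $(L_2m^{-\eta}/C_1)\sum_E\pm\psi_E$, with independent uniform signs. After at most $m^d/2$ evaluations, at least half of the signs are still independent and uniform. The mean squared error is then at least $cpL_2^2m^{-2\eta-d}$. This exceeds $2\mu\eps$ for $m=\lfloor c'A^{1/(2\eta+d)}\rfloor$, where $c'=c'(d,\eta)\le1$ is small enough.
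\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $d$ and $\eta$. Along any sequence of problems with regular data and $\min\{\sigma\Lambda,(p\Lambda^3)^{2+2\eta/d}\}=o(N)$,
\[
\Opt(\eps)=(1+o(1))\,\Int(2\mu\eps)=\Theta(N).
\]
\end{corollary}

\begin{proof}
Since $1/\nu=2+2\eta/d$, the minimum in \eqref{eq:main} is $o(N)$. Also $N\to\infty$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:low}, all limit points of $\Opt(\eps)/\Int(2\mu\eps)$ lie in $[1,1+C\gamma^{d/(2\eta+d)}]$. Let $\gamma\to0$.
\end{proof}

For fixed $p,\mu,L_2,R$, the corollary applies whenever $\eps\to0$ and $\log\sigma=o(N^{\nu/3})$.

\subsection{The Second Term}

Some growth condition on $N$ is needed in Corollary~\ref{cor:sharp}. To show this, we hide the links of a chain in random cells of the data space. Distributing a chain over the components of a sum follows Woodworth and Srebro~\cite{WS}. The function $W_K$ below is a variant of the wall of Bubeck et al.~\cite{BJLLS}, which permits chains of length about $\sqrt p$.

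\begin{theorem}\label{thm:chain}
If $\mathcal D$ is regular, $A\ge Cp^{\eta/d+3/2}$ and $\sigma\ge pN^{1-\nu}$, then
\[
\Opt(\eps)\ge\frac{c\,(\sqrt p\,N)^{1-\nu}}{\log(epA)} .
\]
\end{theorem}

\begin{proof}
Put $\Lambda_0=\log(epA)$, $\delta=\sqrt{20\Lambda_0/p}$ and $K=\lfloor1/(8\delta)\rfloor$. If $K=0$, then $p<1280\Lambda_0$ and the claim follows from Proposition~\ref{prop:low}. Assume $K\ge1$, so that $p\ge1280$. For a small $c_1=c_1(d,\eta)\le1/4$, let
\[
m=\Big\lfloor c_1\Big(\frac A{\Lambda_0K}\Big)^{\frac1{2\eta+2d}}\Big\rfloor,\quad M=m^d,\quad
G=\frac{L_2m^{-\eta}}{4C_1\delta},\quad a=\frac{G(4m)^{-d}}{4\mu K},\quad \tau=\frac a{4K}.
\]
Since $\Lambda_0K^{2\eta/d+3}\le p^{\eta/d+3/2}$, the hypothesis on $A$ ensures $M\ge2K$ and $M\ge c(A/(\Lambda_0K))^\nu$. Also $M\le(4m)^d\le A^\nu\le N$. The quantity $\Delta\triangleq\mu Ka^2/2$ is a constant multiple of $A\eps/(\Lambda_0Km^{2\eta+2d})$, and we choose $c_1$ so that $\Delta\ge3\eps$. We will show that $T=\lfloor KM/16\rfloor$ calls are not enough. This suffices, because $KM\ge cp^{(1-\nu)/2}A^\nu/\Lambda_0$.

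\emph{The loss.} Draw a uniformly random orthonormal family $u_1,\dots,u_K$ in $\R^p$. Independently, draw distinct $m$-cells $E_1,\dots,E_K$ uniformly at random. For $0\le k\le K$, define
\[
S_k=\{w:\|w\|\le2\delta,\ |\ip w{u_i}|\le2\delta^2\text{ for all }i\le k\},\qquad W_k(z)=\max_{w\in S_k}\ip wz .
\]
Let $\ell_0=0$, $\ell_1(z)=a-\ip{u_1}z$, and $\ell_j(z)=\ip{u_{j-1}-u_j}z$ for $2\le j\le K$. Set
\[
h_j=\max\{\tau,W_K,\ell_j\}-\tau,\qquad H_j(\theta)=\min_z\Big\{h_j(z)+\frac{\|\theta-z\|^2}{2\tau}\Big\}.
\]
Each $h_j$ is convex, nonnegative and $\sqrt2$-Lipschitz. Its Moreau envelope $H_j$ is therefore convex and $(1/\tau)$-smooth, with $\max\{0,h_j-\tau\}\le H_j\le h_j$. Moreover, $\nabla H_j(\theta)=(\theta-z)/\tau$, where the \emph{proximal point} $z$ is the unique solution of $(\theta-z)/\tau\in\partial h_j(z)$. Define
\begin{equation}\label{eq:hard}
f(x;\theta)=\frac\mu2\|\theta\|^2+G\Big(H_0(\theta)+\sum_{j=1}^K\psi_{E_j}(x)\big(H_j(\theta)-H_0(\theta)\big)\Big).
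\end{equation}

\emph{Admissibility.} For each $x$, the expression multiplying $G$ is a convex combination of the $H_j$. So $f(x;\cdot)$ is $\mu$-strongly convex, and its smoothness constant is at most
\[
\mu+G/\tau=\mu\big(1+16K^2(4m)^d\big)\le\mu pA^\nu\le L_1 .
\]
At $\theta^\circ=a\sum_ju_j$, all $\ell_j$ vanish and $W_K\le2\delta^2Ka\le\tau$. Hence $F^\star\le F(\theta^\circ)=\Delta$, and $\|\ts\|\le a\sqrt K\le G/\mu\le R$. Finally, on the event
\[
\mathcal A=\{\|u_j\|_\infty\le\delta\text{ for all }j\}
\]
every subgradient of every $h_j$ has entries bounded by $2\delta$. Smoothness in the data then follows from \eqref{eq:bump}. Thus $f$ is admissible on $\mathcal A$.

\emph{A good output must correlate with $u_K$.} Suppose $|\ip{u_K}\theta|\le\delta\|\theta\|$. If $\|\theta\|^2\ge2Ka^2$, then $F(\theta)\ge2\Delta$. Otherwise $\ip{u_K}\theta\le\delta\sqrt{2K}\,a\le a/4$, and
\[
\sum_{j=1}^KH_j(\theta)\ge\sum_{j=1}^K(\ell_j(\theta)-2\tau)=\frac a2-\ip{u_K}\theta\ge\frac a4 .
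\]
By regularity, $F(\theta)\ge G(4m)^{-d}a/4=2\Delta$. In both cases,
\begin{equation}\label{eq:gap}
F(\theta)-F^\star\ge\Delta .
\end{equation}

\emph{A simulated oracle.} Fix the random seed of an algorithm that stops after at most $T$ calls, and run it against the following oracle. The oracle keeps a state $k$, initially $0$. On a query $(x,\theta)$, it first increases $k$ by one if $k<K$ and $x\in E_{k+1}$. It then returns the gradient of \eqref{eq:hard} with $W_K$ replaced by $W_k$ and the terms $j>k$ deleted. This answer depends on the instance only through $(u_i,E_i)_{i\le k}$.

When state $k<K$ is entered, $E_{k+1}$ is conditionally uniform among at least $M/2$ cells, and the answers do not depend on it until it is hit. It is hit within $M/8$ further queries with probability at most $1/4$. Reaching state $K$ within $T$ queries requires at least $K/2$ such quick hits. By Markov's inequality, this has probability at most $1/2$.

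\emph{The simulation is usually faithful.} An answer in state $k$ uses the envelope of $\max\{\tau,W_k,\ell_j\}-\tau$ for $j=0$ and for at most one $j\in[k]$. Let $z$ be the proximal point for one of these functions. Then $(\theta-z)/\tau$ is a convex combination of $0$, $\nabla\ell_j$ and some $w\in\partial W_k(z)\subseteq S_k$, in which only active pieces have positive weight. Record $z$ and $w$. Also record the $p$ coordinate vectors at the start and the output at the end.

Let $\Pi_k$ be the projection onto $\{u_1,\dots,u_k\}^\perp$. Given the history in state $k$, each $u_i$ with $i>k$ is uniform on the unit sphere of this subspace, whose dimension is at least $p/2$. By the spherical cap bound, a vector $y$ recorded in state $k$ satisfies
\begin{equation}\label{eq:cap}
|\ip{u_i}y|\le\delta\|\Pi_ky\|\qquad\text{for all }i>k,
\end{equation}
except with probability $2Ke^{-p\delta^2/4}\le2p(epA)^{-5}$. At most $4T+p+1\le6pA$ vectors are recorded. So \eqref{eq:cap} holds for all of them with probability at least $7/8$. Assume this event, which implies $\mathcal A$.

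By \eqref{eq:cap}, each recorded $w$ lies in $S_K$. Hence $W_K(z)=W_k(z)$ and $w\in\partial W_K(z)$. The same convex combination then shows that $(\theta-z)/\tau\in\partial h_j(z)$, so the simulated envelope gradient equals $\nabla H_j(\theta)$.

It remains to check the deleted terms. After the state is updated, $x\notin E_{k+1}$, because the cells are distinct. Suppose $x\in E_j$ with $j\ge k+2$, and let $z$ be the proximal point of $h_0$. Since $S_k$ contains the ball of radius $2\delta$ in the range of $\Pi_k$, \eqref{eq:cap} gives
\[
\ell_j(z)\le2\delta\|\Pi_kz\|\le W_k(z)=W_K(z).
\]
Thus $h_j\ge h_0$ with equality at $z$. It follows that $\partial h_0(z)\subseteq\partial h_j(z)$ and $\nabla H_j(\theta)=\nabla H_0(\theta)$. The deleted term has zero gradient, and every simulated answer is the true one.

\emph{Conclusion.} With probability at least $3/8$, the event $\mathcal A$ holds, the simulation is faithful, and its final state is less than $K$. The output then satisfies \eqref{eq:cap} with $i=K$, and hence \eqref{eq:gap}. Averaging over the seed gives $\E[(F(\hat\theta)-F^\star)\mathbf 1_{\mathcal A}]\ge3\Delta/8>\eps$. So the algorithm fails on some admissible loss.
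\end{proof}

To interpret the bound, let $\eta>d/2$, $N=p^\beta$ with $1\le\beta<\eta/d+1/2$, and $\sigma=pN$. Theorem~\ref{thm:chain} applies for large $p$ and gives
\[
\Opt(\eps)/\Int(2\mu\eps)=\tilde\Omega\big(p^{\nu(\eta/d+1/2-\beta)}\big).
\]
In particular, a bound $\tilde O(N+p)$, which would add the cost of integration to that of exact cutting planes, is impossible. For large polynomial $\sigma$, the value of $N$ beyond which the two problems are equivalent lies between $p^{\eta/d+1/2}$ and $p^{2\eta/d+2}$, up to logarithmic factors.

\section{Discussion}\label{sec:disc}

Up to logarithms, Theorem~\ref{thm:main} is at least as strong as the bound of \cite{TNU} unless both $\sigma>A^{d/\eta}$ and $p>\sqrt\sigma$. A standard method covers that remaining case. Given unbiased gradients of variance $v$, the algorithm of Ghadimi and Lan~\cite{GL} reaches expected accuracy $\eps$ in $O(\sqrt\sigma\Lambda+v/(\mu\eps))$ iterations. Taking $v=\mu\eps$ in \eqref{eq:cost} gives $O(\sqrt\sigma N\Lambda)$ calls.

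Using $Q_m$ in Step~3 of Algorithm~\ref{alg:main} gives an explicit method with leading term $O(N)$. That method queries only training samples, so it needs no virtual data. With the cutting-plane corrector, all parameter queries lie in $\mathcal B$, and smoothness in the data is needed only for $\theta\in\mathcal B$. This is useful for losses, such as the regularized logistic loss, whose H\"older constant grows with $\|\theta\|$.

Our guarantees hold in expectation, whereas those of \cite{JMS,TNU,LLM} are deterministic. Like those works, we count only oracle calls. Exact centroids are expensive to compute, and we make no claim about running time.

\section{Conclusions and Future Work}\label{sec:conc}

For losses that are smooth in the data, the leading cost of strongly convex ERM is that of one gradient estimate with mean squared error $2\mu\eps$. On regular data this identifies the minimax complexity up to a factor $1+o(1)$, and for fixed $p$ it does so even for exponentially ill-conditioned problems.

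We have not determined the power of $p$ in the second term: the upper bound has $p$ and the lower bound has $p^{(1-\nu)/2}$. It also remains to find a practical implementation of the cutting-plane corrector, and a version of the method that does not need to know $\eta$ and $L_2$.

\begin{thebibliography}{99}
\bibitem{JMS} A.~Jadbabaie, A.~Makur, and D.~Shah, ``Gradient-based empirical risk minimization using local polynomial regression,'' arXiv:2011.02522, 2020.
\bibitem{TNU} E.~Trimbach, E.~D.~H. Nguyen, and C.~A. Uribe, ``On acceleration of gradient-based empirical risk minimization using local polynomial regression,'' arXiv:2204.07702, 2022.
\bibitem{LLM} D.~Lee, W.~Lu, and A.~Makur, ``On the oracle complexity of interpolation-based gradient descent,'' arXiv:2606.19878, 2026.
\bibitem{NRS} F.~Nobile, M.~Raviola, and N.~Schaeffer, ``Stochastic gradient with least-squares control variates,'' arXiv:2507.20981, 2025.
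\bibitem{Bak} N.~S. Bakhvalov, ``On the approximate calculation of multiple integrals,'' 1959; English translation in \emph{J. Complexity}, vol.~31, 2015.
\bibitem{JZ} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NeurIPS}, 2013.
\bibitem{FGKS} R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford, ``Competing with the empirical risk minimizer in a single pass,'' in \emph{COLT}, 2015.
\bibitem{CLY} D.~Carmon, R.~Livni, and A.~Yehudayoff, ``The sample complexity of ERMs in stochastic convex optimization,'' arXiv:2311.05398, 2023.
\bibitem{MOSZ} A.~Marsden, L.~O'Carroll, A.~Sidford, and C.~Zhang, ``Isotropic noise in stochastic and quantum convex optimization,'' arXiv:2510.20745, 2025.
\bibitem{NOR} A.~Nemirovski, S.~Onn, and U.~G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol.~35, 2010.
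\bibitem{GGD} E.~Gladin, A.~Gasnikov, and P.~Dvurechensky, ``Accuracy certificates for convex minimization with inexact oracle,'' arXiv:2310.00523, 2023.
\bibitem{PJ} A.~Paing and A.~Jacot, ``Convex optimization is free when accuracy is expensive,'' arXiv:2609.35418, 2026.
\bibitem{Haber} S.~Haber, ``Stochastic quadrature formulas,'' \emph{Math. Comp.}, vol.~23, 1969.
\bibitem{DT} J.-C. Deville and Y.~Till\'e, ``Efficient balanced sampling: the cube method,'' \emph{Biometrika}, vol.~91, 2004.
\bibitem{Gru} B.~Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\bibitem{WS} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' in \emph{NeurIPS}, 2019.
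\bibitem{GL} S.~Ghadimi and G.~Lan, ``Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms,'' \emph{SIAM J. Optim.}, vol.~23, 2013.
\end{thebibliography}

\end{document}
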